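# Convergence Thresholds and Exact Rates for Evolutionary Annealing under Logarithmic Cooling

Claude

*Autonomous unpublished manuscript*

***Abstract*—The existing convergence theorem for evolutionary annealing assumes that the algorithm samples a dense subset of the search space, and it gives no rate. This paper determines when the algorithm converges without that assumption. The setting is a bounded measurable fitness function on a compact metric space, with logarithmic cooling, sufficiently smooth mutation densities whose tails decay as powers of the generation number, and a partitioning rule that preserves region weights. The original rule on the cube is proved to be such a rule. An explicit barrier, combining selection and mutation costs, then decides the outcome. If all barriers are below one, the optimal value is approached almost surely, and the sampling distributions concentrate on the optima provided that the fitness is essentially continuous there. If some barrier exceeds one, the search is trapped with positive probability. Only equality is left open. The exact almost sure exponent of the sampling density is also found. For continuous fitness on the cube and Gaussian variances that decay faster than $1/\log n$ but slower than any power, the threshold is given by Hajek's critical depth.**

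## I. Introduction

Evolutionary annealing selects parents from all points evaluated so far. Each point is weighted by a Boltzmann factor and by the measure of the region it represents. Lockett and Miikkulainen introduced the method and gave a theorem of convergence in probability [1, Theorem IV.1]. That theorem requires the algorithm to be *complete*, meaning that its samples are dense. Completeness already includes visiting the optimal region, and the theorem does not say which parameters bring it about. Its authors suggest a learning rate equal to the reciprocal of the greatest depth of a local minimum. They leave open both the rate of convergence and the interaction between cooling and variance decay.

This paper addresses these questions without changing the algorithm. Under logarithmic cooling, and for the two classes of mutation in Definition 4, Theorem IV.3 replaces completeness by a condition that is necessary and sufficient apart from a boundary case. It also strengthens convergence in probability to almost sure convergence of the sampling distributions. Theorem IV.4 gives exact convergence exponents. On the cube, Theorem IV.5 treats other cooling schedules and faster variance decay. The examples in Section V include an algorithm that converges although it is almost surely incomplete.

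The main difficulty lies in the region weights. They are generated by the search itself, and a good point could be ignored because its region has become too thin. Section III-B proves that this does not happen. The results concern bounded fitness functions on compact metric spaces, whereas [1] is phrased for arbitrary measure spaces. Section V shows that the extra topological assumption made here, continuity at the optima, cannot simply be omitted.

## II. Background

Two lines of earlier work are relevant: thresholds for Markovian annealing, and methods that reuse their whole history.

### A. Simulated Annealing

Hajek showed that an irreducible, weakly reversible annealing chain on a finite set, with temperatures $T_n\downarrow0$, converges if and only if $\sum_n e^{-D^*/T_n}=\infty$ [4]. Here $D^*$ is the greatest depth of a non-global minimum. Related large deviation analyses of generalized annealing and of evolutionary algorithms are due to Trouvé [5], Cerf [6] and François [7]. The idea of a critical height built from selection and mutation costs comes from this literature. Its proofs concern finite Markov chains and do not cover a growing archive.

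In continuous spaces, Yang [8] and Gerber and Bornn [9] allow the proposal variance to shrink. The almost sure result [9, Theorem 1] requires the minimum values of the proposal densities to have a divergent sum, so that every region can be reached by one jump. No such condition is imposed below.

### B. Selection over Prior Populations

The closest work is [1] and its continuations [2], [3]. These appear to contain no sharp parameter threshold or convergence exponent. Dragomir, Portier and Priser obtain rates for Boltzmann-weighted averages of all past samples [10]. They assume a smooth objective with a unique minimizer and sampling densities with a fixed positive lower envelope.

Dasgupta and So bound the long-run influence of adaptively sampled points through their Voronoi cells [11]. Their sampling process is uniformly dominated by a reference measure. Here the sampling densities may be unbounded, and the region weights must be bounded from below at every late generation.

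## III. Evolutionary Annealing

Let $X$ be a compact metric space of diameter at most one, and let $\lambda$ be an atomless Borel probability measure with full support. The *cube* means $[0,1]^d$ with Lebesgue measure and the maximum norm $\|\cdot\|$. The Euclidean norm is $|\cdot|$. The fitness $f$ is bounded and Borel. Write $f^*=\operatorname{ess\,inf}f$, $X_\epsilon=\{f<f^*+\epsilon\}$ and $\beta_n=1/T_n$.

### A. Basic Algorithm

The first population consists of $K$ independent samples from $\lambda$. Let $A_n$ contain the first $n$ populations, and put $A=\bigcup_nA_n$ and $m=\inf_Af$. Every $a\in A_n$ represents one cell $E_n^a$ of a partition of $X$. When a new point arrives, a *separation rule* splits the cell containing it into two cells, one for the new point and one for the old representative.

The $K$ members of the next population are drawn independently from the distribution $\mathbb G_n$ with density

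$$q_n(y)=\sum_{a\in A_n}p_n(a)k_n(a,y),\qquad p_n(a)\propto\lambda(E_n^a)e^{-\beta_nf(a)}.\tag{1}$$

Here $k_n(a,\cdot)$ is the $\lambda$-density of the mutation distribution $\nu_n^a$, and $q_0=1$. Mutation may depend on the history, as long as the bounds assumed below are uniform over histories.

The *weight* of a set $S$ is $\mu_n(S)=\sum_{a\in A_n\cap S}\lambda(E_n^a)$. The normalizing sum in Equation 1 lies between $\mu_n\{f<r\}e^{-\beta_nr}$ and $e^{-\beta_nm}$, for any $r$. Hence

$$p_n(S)\ge\mu_n(S)\,e^{-\beta_n(r-m)}\quad\text{if }f\le r\text{ on }S.\tag{2}$$

Also, treating points with $f(a)\le r$ and $f(a)>r$ separately, every $g\ge0$ satisfies

$$\sum_{a\in A_n}p_n(a)g(a)\le\frac{2}{\mu_n\{f<r\}}\max_{a\in A_n}e^{-\beta_n(f(a)-r)^+}g(a).\tag{3}$$

Both inequalities are useful only when the weights are not too small.

### B. Partitioning the Space

In this subsection the points are numbered individually as $x_1,x_2,\dots$. The weight after $j$ insertions is $\mu^{(j)}$, so that $\mu_n=\mu^{(Kn)}$.

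**Definition 1.** *A random sequence is $\alpha$-smooth if, given its past, $x_j$ has a density $\varphi_j$ whose logarithm is $Cj^\alpha$-Lipschitz, with $C$ deterministic. It is smooth if it is $\alpha$-smooth for every $\alpha>0$.*

**Definition 2.** *A separation rule is persistent if, for every smooth sequence and every Borel set $S$, $\mu^{(j)}(S)=j^{-o(1)}$ almost surely on the event that some $x_i$ lies in $S$.*

Given an $\alpha$-smooth sequence with $\alpha>0$, let $N$ range over powers of two. Put $\ell=1/\lceil CN^\alpha\rceil$ and $s=\log^2N$. For $j\le N$, the density $\varphi_j$ varies by a factor of at most $e$ on sets of diameter $\ell$. The *exposure* of a set $Q$ is $\Theta_j(Q)=\sum_{i\le j}\int_Q\varphi_i\,d\lambda$.

A standard counting estimate will be needed. Let $Y_j$ count the occurrences among the first $j$ events of an adapted sequence, and let $\Pi_j$ be the sum of their conditional probabilities. Both $e^{Y_j-2\Pi_j}$ and $e^{\Pi_j/2-Y_j}$ are supermartingales. By the maximal inequality, with probability at least $1-2e^{-s}$,

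$$\Pi_j/2-s\le Y_j\le2\Pi_j+s\quad\text{for all }j.\tag{4}$$

Therefore, almost surely for all large $N$, Equation 4 holds simultaneously for any prescribed family of polynomially many sequences of events.

On the cube, the rule of [1] will be called the *midpoint rule*. When $x$ lands in a box $E$ represented by $a$, the box is cut halfway between the two points, in the coordinate where they differ most. Call $g=\|x-a\|$ the *gap*. Write $\operatorname{per}E$ for the sum of the $d$ side lengths. Each resulting box $E'$ has length at least $g/2$ in the direction of the cut, so

$$\operatorname{per}E'\le\operatorname{per}E-\frac g2,\qquad\lambda(E')\ge\frac{g\,\lambda(E)}{2\operatorname{diam}E}.\tag{5}$$

Set $b=d^2+3d+1$ and $B=d^2+4d+2$.

**Lemma III.1.** *Apply the midpoint rule to an $\alpha$-smooth sequence, fix a Borel set $S$, and divide the cube into a grid of cubes of side $\ell$. There is $c=c(d)>0$ such that the following hold almost surely.*

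1. *For all large $N$, all $j\le N$, and all grid cubes $Q$ with $\lambda(S\cap Q)\ge\lambda(Q)/2$ and $\Theta_j(Q)\ge\ell^{-b}$, the weight satisfies $\mu^{(j)}(S\cap Q)\ge c\ell^d$.*
2. *For each $x_i\in S$, all large $N$, and $i\le j\le N$, the grid cube $Q$ containing $x_i$ satisfies $\mu^{(j)}(S\cap Q)\ge\ell^B$.*

*In particular, the midpoint rule is persistent.*

*Proof:* Constants in $O(\cdot)$ depend only on $d$. Condition on the past and on $x_j$ landing in a cell $E$, where $j\le N$. With $\ell'=\min(\ell,\operatorname{diam}E)$,

$$\mathbb P(g\le\xi\ell')\le15\xi,\qquad0<\xi<1.\tag{6}$$

To see this, condition further on all coordinates except one along a longest side of $E$. The part of that side within $\ell'$ of the representative's coordinate has length at least $\ell'$. The density varies there by at most $e^2$, and $2e^2<15$.

*Long cells.* Call a cell *long* if its diameter exceeds $\ell$, and *short* otherwise. Call the split of a long cell *degenerate* if its gap is below $\ell^{d+3}$. Let $F_j$ be the union of the cells that have undergone a degenerate split by time $j$.

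Fix $y\in X$. By Equations 5 and 6, each split of a long cell containing $y$ lowers the perimeter of the cell of $y$ by at least $\ell/120$ in conditional expectation. The expected number of these splits up to time $N$ is thus at most $120d/\ell$. Each is degenerate with conditional probability at most $15\ell^{d+2}$. Integration over $y$ gives $\mathbb E\lambda(F_N)=O(\ell^{d+1})$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $\lambda(F_N)\le\ell^{d+1/2}$ for large $N$.

The cells whose proper ancestors were all long and split nondegenerately form a binary tree. All their sides are at least $\ell^{d+3}/2$, so this tree has $O(\ell^{-d(d+3)})=O(\ell^{1-b})$ nodes. Each node is split at most once. Consequently only $O(\ell^{1-b})$ of the points $x_i$, $i\le N$, land in a long cell outside $F_{i-1}$.

*Proof of 1.* Consider each grid cube $Q$ and each $\tau=2^k\ell^{-b}\le N$, $k\ge0$. Suppose $\tau\le\Theta_j(Q)<2\tau$, and note that $s=o(\tau)$. For $i\le j$, the conditional probability that $x_i\in F_{i-1}\cap Q$ is at most $e\ell^{1/2}\int_Q\varphi_i$. By Equation 4 and the preceding paragraph, only $o(\tau)$ points of $Q$ have landed in long cells by time $j$.

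Let $Q^+$ be the union of $Q$ and its neighbors. Then $\int_{Q^+}\varphi_i=O(\int_Q\varphi_i)$, so $Q^+$ contains $O(\tau)$ points at time $j$. A short cell meeting $Q$ lies in $Q^+$. Hence there are $O(\tau)$ such cells at each time up to $j$.

Fix a small $\theta>0$. Call $x_i$ *wasteful* if it lands in a short cell $E$ meeting $Q$ and either $\lambda(E)<\theta\ell^d/\tau$ or $g<2\theta\operatorname{diam}E$. The cells of the first kind have total measure $O(\theta\ell^d)$, and Equation 6 controls the second alternative. Thus $x_i$ is wasteful with conditional probability $O(\theta)\int_Q\varphi_i$. There are at most $O(\theta\tau)+s$ wasteful points by time $j$.

Consider a point of $Q$ that landed in a short cell. By Equation 5, its current cell has measure at least $\theta^2\ell^d/\tau$, unless that cell was created by a wasteful point. Each wasteful point creates two cells. On the other hand, $\Theta_j(S\cap Q)\ge\tau/(2e)$, so $S\cap Q$ contains at least $\tau/(4e)-s$ points. Choose $\theta=\theta(d)$ small enough. For large $N$, at least $\tau/20$ of these points then have cells of measure at least $\theta^2\ell^d/\tau$. This proves the first claim with $c=\theta^2/20$.

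*Proof of 2.* Almost surely $x_i$ is a Lebesgue density point of $S$ and is interior to its first cell. If $\Theta_j(Q)\ge\ell^{-b}$, the first claim therefore applies for large $N$.

For the remaining case put $u=\ell^{B/d}$. The expected number of $k\in(i,N]$ with $\Theta_k(Q)<\ell^{-b}$ and $\|x_k-x_i\|<u$ is $O((u/\ell)^d\ell^{-b})=O(\ell)$. This is summable over dyadic $N$, so eventually there is no such $k$. Every later cut of the cell of $x_i$, up to time $j$, is then at distance at least $u/2$ from $x_i$. The cell retains a cube of volume $u^d=\ell^B$.

Finally, take $N/2<j\le N$ and let $\alpha$ decrease to zero along a sequence. This gives persistence. ∎

Persistence does not require a vector space.

**Lemma III.2.** *Suppose that, for some $\Delta$ and all small $\rho$, $X$ is covered by at most $\rho^{-\Delta}$ sets of diameter at most $\rho$. Then $(X,\lambda)$ has a persistent separation rule.*

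*Proof:* Put $\rho_k=2^{-2^k}$. Taking common refinements of covers gives, for large $k$, nested Borel partitions with mesh at most $\rho_k$ and at most $\rho_k^{-2\Delta}$ parts. Assign to the parts $Q$ nested intervals $I_Q$ of length $\lambda(Q)$, tiling $[0,1]$ at each level. Since $\lambda$ is atomless, these intervals shrink to points. They define a measure-preserving map $\iota:X\to[0,1]$ with $Q=\iota^{-1}(I_Q)$ up to null sets.

Apply the midpoint rule to the images $\iota(x_j)$ and pull the cells back to $X$. The cell of $a$ has measure at least half the distance from $\iota(a)$ to the nearest other image.

Fix $\alpha>0$ and $a=x_i\in S$. Take the least $k$ with $\rho_k\le\ell$, so that $\rho_k>\ell^2$. Let $Q$ be the part containing $a$. Almost surely, for large $k$, martingale convergence gives $\lambda(S\cap Q)\ge\lambda(Q)/2$. The Borel–Cantelli lemma likewise puts $\iota(a)$ at distance at least $\rho_k^{2\Delta+1}$ from the ends of $I_Q$. In particular, $\lambda(Q)\ge\ell^{4\Delta+2}$.

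While the exposure of $Q$ is below $1/\ell$, the expected number of later images within $\ell^{4\Delta+4}$ of $\iota(a)$ is at most $2e\ell$. For large $N$ there are none, so the cell of $a$ has measure at least $\ell^{4\Delta+4}/2$ during this period.

Otherwise $\tau\le\Theta_j(Q)<2\tau$ for some $\tau=2^h/\ell$, $h\ge0$, and Equation 4 bounds the number of points in $Q$ by $5\tau$. Put $u=\theta\lambda(Q)/\tau$. Call a point of $Q$ *crowded* if its image is within $u$ of an end of $I_Q$ or of an earlier image from $Q$. Equation 4 allows at most $O(\theta\tau)+s$ crowded points. The other images are $u$-separated, so each crowded image is within $u$ of at most two of them. All but $O(\theta\tau)+3s$ points of $Q$ therefore have cells of measure at least $u/2$. As before, $S\cap Q$ contains at least $\tau/(4e)-s$ points. For small $\theta$, its weight is at least a constant times $\lambda(Q)$.

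In both cases $\mu^{(j)}(S)\ge\ell^{4\Delta+4}/2$ for large $N$ and $i\le j\le N$. Since $\alpha$ is arbitrary, the rule is persistent. ∎

## IV. Convergence Properties

With the weights under control, convergence reduces to a comparison of exponents. A transition with probability $n^{-h}$ eventually occurs if $h<1$, and it may never occur if $h>1$. This section makes that comparison precise. Sections IV-A and IV-B assume

$$\beta_n/\log n\to\eta\in(0,\infty).\tag{7}$$

### A. Convergence Proof

The first definitions concern mutation.

**Definition 3.** *Mutation is $\alpha$-smooth if every $\log k_n(a,\cdot)$ is $Cn^\alpha$-Lipschitz, and smooth if this holds for every $\alpha>0$. It is centered if $\sup_a\nu_n^a\{y:\operatorname{dist}(a,y)>\rho\}\to0$ for every $\rho>0$.*

Mixtures inherit Lipschitz bounds on logarithms, so $\alpha$-smooth mutation generates an $\alpha$-smooth sequence. Centering expresses the vanishing variance intended in [1].

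**Definition 4.** *Suppose that mutation is smooth and centered.*

- *In the jump regime, the separation rule is persistent and $k_n(a,y)=n^{-J(a,y)+o(1)}$ uniformly. Here $J\ge0$ is continuous and $J(a,a)=0$.*
- *In the local regime, $X$ is the cube with the midpoint rule, and $f$ is continuous. The values $k_n(a,a)$ are bounded away from zero, and each supremum in Definition 3 is $O(n^{-p})$ for every $p$.*

For example, take Gaussians of variance $\sigma_n^2\to0$, conditioned to lie in the cube. If $1/(2\sigma_n^2\log n)\to\kappa\in[0,\infty)$, they have jump cost $J(a,y)=\kappa|a-y|^2$. If $\sigma_n^2\log n\to0$ and $\sigma_n=n^{-o(1)}$, they are local. In the local case the variance may be scaled to the parent's cell, provided that it stays between two such sequences.

Next, let $\underline f(x)$ and $\overline f(x)$ be the limits of the essential infimum and supremum of $f$ over balls shrinking to $x$. These functions are lower and upper semicontinuous, respectively. They satisfy $\underline f\le f\le\overline f$ almost everywhere, and hence almost surely on $A$. The optimal set $M=\{\underline f=f^*\}$ is compact and nonempty.

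**Definition 5.** *The fitness is continuous at its optima if $\overline f=f^*$ on $M$.*

This definition places no restriction on $f$ away from $M$.

**Definition 6.** *Let $z\notin M$. In the jump regime, the barrier at $z$ is*

$$H(z)=\inf\ \max_{0\le i<k}\Big[\eta\big(\underline f(y_i)-\underline f(z)\big)+J(y_i,y_{i+1})\Big],$$

*where the infimum runs over finite chains $z=y_0,\dots,y_k$ with $\underline f(y_k)<\underline f(z)$. In the local regime, $H(z)=\eta D(z)$. The depth $D(z)$ is the infimum of $\max f-f(z)$ along continuous paths from $z$ to $\{f<f(z)\}$.*

Jump costs are not accumulated along a chain, because the archive keeps every intermediate point.

In both regimes, apply persistence to the sets $U\cap\{f<r\}$, with $U$ in a countable base and $r$ rational. Almost surely,

$$\mu_n(U\cap\{f<r\})=n^{-o(1)}\quad\text{for all }a\in A,\ \text{open }U\ni a,\ r>f(a).\tag{8}$$

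Two lemmas describe how the search spreads.

**Lemma IV.1.** *In the jump regime, put $I(y)=\inf_{a\in A}[\eta(f(a)-m)+J(a,y)]$. Almost surely, $q_n(y)=n^{-I(y)+o(1)}$ uniformly in $y$. Moreover, whenever $I(y)<1$,*

$$\underline f(y)\ge m\quad\text{and}\quad I(y')\le\eta(\underline f(y)-m)+J(y,y')\ \text{ for all }y'.\tag{9}$$

*Proof:* Fix $a\in A$ and $\delta>0$. Choose a neighborhood $U$ of $a$ such that $J(a',y)\le J(a,y)+\delta$ for all $a'\in U$ and all $y$. Equations 2 and 8 give, uniformly in $y$,

$$q_n(y)\ge n^{-\eta(f(a)+\delta-m)-J(a,y)-\delta-o(1)}.$$

By equicontinuity, $I$ is continuous and finitely many $a$ approximate its defining infimum uniformly. This proves the lower bound. The upper bound follows from Equations 3 and 8 with $g=k_n(\cdot,y)$ and $r=m+\delta$.

Now suppose $I(y)<1$. For a small basic neighborhood $U$ of $y$ and a rational $r>\underline f(y)$, the set $S=U\cap\{f<r\}$ has positive measure. Therefore $\sum_n\mathbb G_n(S)=\infty$. Lévy's conditional Borel–Cantelli lemma states that, almost surely, infinitely many adapted events occur exactly when their conditional probabilities have infinite sum [12]. Applied to these countably many sets, it shows that $A$ meets $S$. So there are $a_k\in A$ with $a_k\to y$ and $\limsup f(a_k)\le\underline f(y)$. Equation 9 follows. ∎

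**Lemma IV.2.** *Let $f$ be continuous on the cube, with the midpoint rule. Let mutation be $\alpha$-smooth with $k_n(a,a)$ bounded away from zero. If $t>0$ and $\eta t+2B\alpha<1$, then almost surely $A$ is dense in every component of $\{f<m+t\}$ that it meets.*

*Proof:* Use Lemma III.1 with $S=X$. Let $W$ be such a component, with $a\in A\cap W$ and $y\in W$. Join $a$ to $y$ by a polygonal path in $W$. For large $N$, this yields adjacent grid cubes $Q_0\ni a,\dots,Q_L\ni y$ inside $W$, with $1\le L=O(1/\ell)$. Divide the generations satisfying $N/2\le Kn\le N-K$ into $L$ consecutive blocks, each of length at least a constant times $N\ell$.

Suppose $\mu_n(Q_{i-1})\ge\ell^B$ throughout block $i$. Part 2 of Lemma III.1 gives this for $i=1$. By Equation 2, $p_n(Q_{i-1})\ge\ell^BN^{-\eta t-o(1)}$. A mutation from $Q_{i-1}$ lands in $Q_i$ with probability at least a constant times $\ell^d$. The offspring of block $i$ therefore give $Q_i$ an exposure of at least

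$$N^{1-\eta t-o(1)}\ell^{B+d+1}\ge\ell^{-b},$$

since $B+d+1+b=2B$. Part 1 then gives $Q_i$ weight at least $\ell^B$ from the end of the block until time $N$. By induction, $Q_L$ meets $A$. Letting $N\to\infty$ completes the proof. ∎

The main result follows.

**Theorem IV.3.** *Assume Equation 7 and either regime of Definition 4.*

1. *If $H(z)<1$ for every $z\notin M$, then almost surely $m=f^*$ and $p_n(X_\epsilon)\to1$ for every $\epsilon>0$. If $f$ is also continuous at its optima, then almost surely $\mathbb G_n(X_\epsilon)\to1$ for every $\epsilon>0$.*
2. *If $H(z)>1$ for some $z\notin M$, then with positive probability $m\ge\underline f(z)>f^*$. In particular, the algorithm does not converge in probability to the optima.*

*Proof of 1:* By compactness, choose $a_k\in A$ with $f(a_k)\to m$ and $a_k\to z$. Then $\underline f(z)\le m$.

In the jump regime $I(z)=0$, so Equation 9 gives $\underline f(z)=m$. If $z\notin M$, take a chain from $z$ whose steps all cost less than one. Equation 9 shows inductively that $I<1$ at each point of the chain. Its last point thus has $\underline f\ge m$, a contradiction.

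In the local regime $f(z)=m$. If $z\notin M$, choose a rational $t$ with $D(z)<t<1/\eta$. The component of $\{f<m+t\}$ containing $z$ meets both $A$ and the open set $\{f<m\}$. Lemma IV.2, with $\alpha$ small, gives a point of $A$ with $f<m$. This is again a contradiction.

Thus $z\in M$ and $m=f^*$. Equations 3 and 8 now give $p_n(X\setminus X_\epsilon)\le n^{-\eta\epsilon+o(1)}$.

Suppose $f$ is continuous at its optima. The open set $\{\overline f<f^*+\epsilon\}$ contains $M$, and the compact sets $\{\underline f\le f^*+2\delta\}$ decrease to $M$ as $\delta\downarrow0$. For some $\delta,\rho>0$, the open set therefore contains all points within distance $\rho$ of the compact one. Equation 3 yields

$$\mathbb G_n(X\setminus X_\epsilon)\le\frac{2e^{-\beta_n\delta}}{\mu_n(X_\delta)}+\sup_a\nu_n^a\{y:\operatorname{dist}(a,y)>\rho\}.\tag{10}$$

Both terms tend to zero.

*Proof of 2:* Put $m_z=\underline f(z)$ and choose $1<h_0<h_1<h_2<H(z)$. The first step is to find open sets $z\in R'\subset R$ and $\rho>0$ with three properties: $\underline f\ge m_z$ on $R$, the $\rho$-neighborhood of $R'$ lies in $R$, and for large $n$

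$$n^{-\eta(f(a)-m_z)}\,\nu_n^a(X\setminus R')\le n^{-h_0}\quad\text{whenever }a\in R\text{ and }f(a)\ge\underline f(a).\tag{11}$$

In the jump regime, write $c(x,y)=\eta(\underline f(x)-m_z)+J(x,y)$. Let $R$ consist of the endpoints of chains from $z$ with all costs $c$ below $h_2$. Let $R'$ consist of the points $y$ with $c(x,y)<h_1$ for some $x\in R$. Both sets are open and contain $z$. Since $h_2<H(z)$, $\underline f\ge m_z$ on $R$. Uniform continuity of $J$ supplies $\rho$. Equation 11 holds because $c(a,y)\ge h_1$ for $a\in R$ and $y\notin R'$.

In the local regime, let $R$ be the component of $\{\eta(f-m_z)<h_2\}$ containing $z$, so that $f\ge m_z$ on $R$. Put $R'=R\cap\{\eta(f-m_z)<h_1\}$. Choose $\rho$ so that $\eta f$ varies by less than $\min(h_2-h_1,h_1-h_0)$ over distance $\rho$. For $a\in R$, either $\eta(f(a)-m_z)\ge h_0$, or the $\rho$-ball around $a$ lies in $R'$. Equation 11 holds in either case.

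The second step is a change of measure that preserves smoothness. Choose $\delta>0$ with $h_0-\eta\delta>1$, and put $\pi=\lambda(R'\cap\{f<m_z+\delta\})>0$. Let $\omega_n=n^{o(1)}$ be a deterministic Lipschitz bound for $\log q_n$. For a constant $C_0>1$, define

$$\chi_n(y)=\exp\left(-\frac{\omega_n+\log(C_0(n+1)^2)}{\rho}\operatorname{dist}(y,R')\right),\qquad w_n=\int q_n\chi_n\,d\lambda.$$

Let $\tilde{\mathbb P}$ be the law of the process that samples from $q_n\chi_n/w_n$, with $q_n$ computed from its own history. This process is smooth.

Since $q_n\ge e^{-\omega_n}$, it follows that $w_n\ge\lambda(R')e^{-\omega_n}$. Each modified sample thus falls outside $R$ with probability at most $1/(C_0\lambda(R')(n+1)^2)$. Choose $C_0$ so that these probabilities, over all samples, sum to at most $\pi/2$. The first point has $f<m_z+\delta$ with probability at least $\pi$. Hence the event

$$\Omega=\{A\subset R,\ f(x_1)<m_z+\delta\}$$

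has $\tilde{\mathbb P}(\Omega)\ge\pi/2$. On $\Omega$, persistence and Equations 3 and 11 give, $\tilde{\mathbb P}$-almost surely,

$$1-w_n\le\mathbb G_n(X\setminus R')\le n^{-h_0+\eta\delta+o(1)}.$$

This bound is summable, so $\prod_nw_n>0$ on $\Omega$. The original density $q_n$ is at least $w_n$ times the modified density. Comparing the laws over finitely many generations and passing to the limit gives

$$\mathbb P(\Omega)\ge\tilde{\mathbb E}\Big[1_\Omega\prod_nw_n^K\Big]>0.$$

On $\Omega$, almost surely every sample satisfies $f\ge\underline f\ge m_z$. ∎

In the local regime, put $D^*=\sup_{z\notin M}D(z)$. The algorithm converges when $\eta D^*<1$ and fails when $\eta D^*>1$. Thus the learning rate proposed heuristically in [1] is exactly the threshold in this regime.

### B. Convergence Rates

The same estimates determine how fast the probability of a poor sample decays. They also apply to trapped runs.

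**Theorem IV.4.** *Assume Equation 7. The following hold almost surely.*

1. *In the jump regime, every Borel set $V$ of positive measure satisfies*
$$\frac{\log\mathbb G_n(V)}{\log n}\to-\operatorname*{ess\,inf}_VI.$$
*If $m=f^*$, $f$ is continuous at its optima, and $J(x,y)>0$ for $x\ne y$, then $\mathbb G_n(X\setminus X_\epsilon)$ decays at least polynomially for every $\epsilon>0$.*
2. *In the local regime, $\mathbb G_n\{f\ge m+\epsilon\}=n^{-\eta\epsilon+o(1)}$ whenever $0<\epsilon<\min(1/\eta,\max f-m)$.*

*Proof:* The first limit follows by integrating the uniform estimate in Lemma IV.1. When $m=f^*$,

$$I(y)\ge I_0(y):=\min_x\big[\eta(\underline f(x)-f^*)+J(x,y)\big].\tag{12}$$

Under the stated conditions, $I_0$ is continuous and vanishes only on $M$. Up to a null set, $X\setminus X_\epsilon$ lies in the compact set $\{\overline f\ge f^*+\epsilon\}$, which misses $M$. This gives polynomial decay.

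In the local regime, fix $\delta>0$. Parents with $f<m+\epsilon-\delta$ produce offspring in $\{f\ge m+\epsilon\}$ with probability smaller than every power of $n$. By Equations 3 and 8, the remaining parents are selected with total probability at most $n^{-\eta(\epsilon-\delta)+o(1)}$. Letting $\delta\downarrow0$ gives the upper bound.

For the lower bound, take a rational $t$ with $\epsilon<t<\min(1/\eta,\max f-m)$. A component of $\{f<m+t\}$ containing a point of $A$ with $f<m+\epsilon$ is not all of $X$. On it, $f$ therefore takes every value in $(m+\epsilon,m+t)$. Lemma IV.2 provides $a\in A$ with fitness in that interval. By Equations 2 and 8, a small neighborhood of $a$ is selected with probability at least $n^{-\eta t-o(1)}$. Its offspring remain in $\{f>m+\epsilon\}$ with probability tending to one. Let $t\downarrow\epsilon$. ∎

The function $I$ can be random, since early samples may enter basins that are unreachable later. Equation 12 gives a deterministic bound, which Section V shows can be attained.

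### C. Other Schedules

For the midpoint rule, the conclusion of [1] needs density only near one optimum, whatever the cooling schedule. The barrier argument also gives bounds for polynomial variance decay.

**Theorem IV.5.** *Use the midpoint rule on the cube.*

1. *Let $\beta_n\to\infty$, let mutation be centered, and let $f$ be continuous at its optima. On almost every run in which $A$ is dense near some point of $M$, $\mathbb G_n(X_\epsilon)\to1$ for all $\epsilon>0$.*
2. *Assume Equation 7, let $f$ be continuous and nonconstant, use conditioned Gaussian mutation, and let $\gamma>0$. If $\sigma_n=n^{-\gamma}$ and $\eta D^*+4B\gamma<1$, then almost surely $\mathbb G_n(X_\epsilon)\to1$ for all $\epsilon>0$. If $\sigma_n\le n^{-\gamma}$ eventually, $D^*>0$, and $\eta D^*+\gamma>1$, then $m>f^*$ with positive probability.*

*Proof:* Both parts use a deterministic fact: *if $A$ is dense in a nonempty open set $U$, then some cell lies inside $U$.*

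Choose an open box $V=\prod_iV_i$ with closure in $U$. For a cell whose interior meets $V$, count the endpoints of its sides that lie outside the corresponding intervals $\overline V_i$. Choose such a cell $E$ with the smallest count. Passing to a descendant that meets $V$ cannot increase the count. If the count is zero, then $E\subset U$.

Otherwise suppose that side $i$ has an endpoint outside $\overline V_i$. No descendant meeting $V$ can be cut in direction $i$ at a value in $V_i$, since one half would have a smaller count. So the $i$th sides of all these descendants meet $V_i$ in the same interval, of length $u>0$.

Each such descendant $E'$ later receives a point in $V$ at distance more than $u/3$ from its representative. Follow the splits from $E'$ to the first cell $E''$ of that point. At each split the representative moves by at most the gap, so Equation 5 gives $\operatorname{per}E''\le\operatorname{per}E'-u/6$. The cell $E''$ again meets $V$. Repeating the argument makes the perimeter negative, which proves the fact.

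For part 1, $A$ is dense in a nonempty open subset of $\{\overline f<f^*+\delta\}$, and this subset contains a cell $E$. Since partitions are nested, $\mu_n(X_\delta)\ge\lambda(E)$ for all large $n$. Equation 10 used neither smoothness nor Equation 7, so it gives convergence.

For the first claim of part 2, mutation is $2\gamma$-smooth. Choose $t>D^*$ with $\eta t+4B\gamma<1$. As in the proof of Theorem IV.3, Lemma IV.2 shows that the point $z$ constructed there is in $M$. It also shows that $A$ is dense near $z$. Part 1 applies.

For the second claim, choose $z\notin M$ and $0<2\delta<t<t'<D(z)$ with $\eta(t-2\delta)+\gamma>1$. Let $R$ be the component of $\{f<f(z)+t'\}$ containing $z$. Then $f\ge f(z)$ on $R$. The compact set $R_0=R\cap\{f\le f(z)+t\}$ is at a distance $\rho>0$ from $X\setminus R$. Put $\Psi_n=\max_{a\in A_n}\operatorname{dist}(a,R_0)$.

Take a ball $U\subset R\cap\{f<f(z)+\delta\}$ around $z$. Independent uniform samples from $U$ would almost surely create a cell inside $U$, by the fact above. All mutation densities are positive. Hence there is $v>0$ such that, for every large $n_0$, the following event has positive probability: $A_{n_0}\subset U$ and $U$ contains a cell of measure at least $v$.

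Condition on this event, and suppose $n\ge n_0$ and $\Psi_n<\rho$. A parent with $f<f(z)+t-\delta$ produces a child outside $R_0$ with probability $O(n^{-2})$. Other parents are selected with probability at most $(2/v)e^{-\beta_n(t-2\delta)}$, by Equation 3, and their expected displacement is $O(\sigma_n)$. The conditional expected increase in $\Psi_n$ is therefore

$$O\big(n^{-2}+\sigma_ne^{-\beta_n(t-2\delta)}/v\big),$$

with constants independent of $n_0$. These terms are summable. For large $n_0$, Markov's inequality shows that $\Psi_n$ never reaches $\rho$ with conditional probability at least $1/2$. On that event $m\ge f(z)>f^*$. ∎

In particular, the exponential variance decay used in [1] fails with positive probability whenever $f$ is continuous and $D^*>0$, for every learning rate $\eta>0$.

## V. Examples

The following examples use the midpoint rule and conditioned Gaussians with jump cost $\kappa|a-y|^2$, $\kappa>0$.

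**Cooling against variance.** On $[0,1]$, let $f(x)=\frac13+\min(x,\frac23-x)$. The only non-global local minimum is $0$, with depth $\frac13$. For $\kappa\ge9\eta/8$,

$$H(0)=\frac\eta3-\frac{\eta^2}{8\kappa}.$$

Indeed, an escaping chain jumps from some $\frac13-u$ to some $\frac13+v$, with $u\ge0$ and $v>0$. Its largest cost is at least both $\eta(\frac13-u)+\kappa(u+v)^2$ and $\eta(\frac13-v)$. The average of these two numbers is at least the displayed value. That value is approached by taking $u=3\eta/(8\kappa)$, $v=\eta/(8\kappa)$, and small steps elsewhere.

Local mutation fails for $\eta>3$. With $\eta=4$, however, the jump regime converges for $\kappa<6$ and fails for $\kappa>6$. A condition of the type in [9] would require $\kappa\le1$.

**Convergence without completeness.** Let $f(x)=|x|^2$ on the cube. All barriers vanish, so the algorithm converges. Here $I_0(y)=\eta\kappa|y|^2/(\eta+\kappa)$. If $I_0(y)<1$, the minimizing point in Equation 12 can be reached from the origin by small steps of cost below one. Equation 9 then gives $I(y)=I_0(y)$. Consequently, when $0<\epsilon<d$ and $\eta\kappa\epsilon<\eta+\kappa$, almost surely

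$$\mathbb G_n(X\setminus X_\epsilon)=n^{-\eta\kappa\epsilon/(\eta+\kappa)+o(1)}.$$

If $\eta\kappa d>\eta+\kappa$, a neighborhood of the far corner has summable sampling probabilities and receives only finitely many points. The algorithm is then almost surely incomplete.

**Completeness without convergence.** Let $f=1$ on $[0,\frac12)$ and $f(x)=x-\frac12$ on $[\frac12,1]$. Take $\beta_n=\sigma_n^{-2}=\log(n+1)$. Then $q_n\ge n^{-1/2-o(1)}$ everywhere, so the algorithm is complete.

For small $\alpha$, part 1 of Lemma III.1 applies to every grid cube. It bounds $\mu_n(X_{1/\beta_n})$ below by a constant times $1/\beta_n$. Equation 3 then shows that selection concentrates within $\beta_n^{-3/4}=o(\sigma_n)$ of $\frac12$. Asymptotically half the offspring fall to the left, so $\mathbb G_n(X_\epsilon)\to\frac12$ for $0<\epsilon<1$.

The sublevel sets here have null boundaries, and $f$ is almost surely continuous at every sampled point. Those properties, together with completeness and vanishing variance, therefore do not suffice for convergence.

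## VI. Future Work

Theorem IV.3 does not decide the case in which the largest barrier equals one. Lower-order factors in the schedules can be expected to matter there. For polynomial variance decay, Theorem IV.5 shows that the threshold shifts by an amount of order $\gamma$, but it does not identify the coefficient. Variances scaled to the cells without any lower bound also remain untreated, since they need not generate smooth sequences.

## VII. Conclusion

Under logarithmic cooling and either of the two mutation regimes studied here, the exploration needed by evolutionary annealing can be derived from its parameters. The region weights of good points remain large enough for selection and mutation to be compared through their exponents. This comparison gives a convergence threshold that is sharp apart from equality, together with exact almost sure rates.
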